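\documentclass[reqno]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The derivation lemma for rough vector fields]{The derivation lemma of geodesic image matching for rough vector fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Image matching, bounded variation, DiPerna--Lions flow, normal trace, initial momentum}

\begin{abstract}
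The geodesic equations for matching discontinuous images rest on a formula for the right derivative of $\int f\circ\phi_t^{-1}\,g$, where $\phi_t$ is the flow of a Lipschitz vector field. We remove the regularity of the field. For every DiPerna--Lions flow of a bounded measurable field the derivative exists, and it is given by the known expression plus a defect carried by the common edges of $f$ and $g$. The defect vanishes whenever the continuity equation has unique bounded solutions, and an example shows that it can be positive. Unbounded Sobolev and $BV$ fields are treated as well. As an application, we describe the initial momentum for a $BV$ template and an arbitrary bounded target.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The question studied here comes from image matching by \emph{large deformation diffeomorphisms}. In the multi-modal model of Vialard \cite{V}, a template $I_0$ is deformed by a diffeomorphism $\phi$ of its domain and a diffeomorphism $\eta$ of its grey levels, chosen to minimize
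\begin{equation}\label{energy}
D(\Id,(\eta,\phi))^2+\frac1{\sigma^2}\|\eta\circ I_0\circ\phi^{-1}-I_{targ}\|_{L^2}^2 ,
\end{equation}
where $D$ is a Riemannian distance. When both images have edges, the last term need not be differentiable in $\phi$. The optimality conditions then depend on the right derivative at $t=0$ of
\begin{equation}\label{basic}
\int f\circ\phi_t^{-1}\,g\,dx,
\end{equation}
where $\phi_t$ is the flow of a vector field $X$. The main result of \cite{V}, the \emph{derivation lemma}, computes this derivative when $X$ is Lipschitz and $f,g$ are piecewise Lipschitz on Lipschitz partitions.

Vialard and Santambrogio \cite{VS} extended the lemma to images of bounded variation and to general penalty terms. To our knowledge theirs is the most general version available, and the field is still Lipschitz. For constant $X$ and $f=g=\one_E$, the quantity \eqref{basic} is the covariogram of $E$, differentiated in \cite{Gal} for sets of finite perimeter. On the other hand, flows exist far below Lipschitz regularity, by the work of DiPerna and Lions \cite{DL} and Ambrosio \cite{Amb}. A Reynolds transport theorem for Sobolev fields is proved in \cite{So}, with a weight $g$ of class $C^1$, so that no two edges meet. Rough flows need not be continuous and need not preserve $BV$. One therefore cannot follow the motion of an edge, as is done in \cite{V}.

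We prove the derivation lemma with no regularity assumption on the field.
\begin{itemize}
\item For every flow of a bounded measurable field, the derivative exists. The formula contains a new term, which accounts for trajectories crossing an edge in both directions at the same place. This term vanishes if the field has a trace on one side of the edge. It also vanishes if the continuity equation has unique bounded solutions, for whatever reason (Theorem \ref{main}).
\item The new term cannot be omitted: one divergence-free field can have two measure preserving flows with different derivatives (Proposition \ref{example}).
\item The formula holds, without the new term, for unbounded Sobolev and $BV$ fields that are integrable against $|Df|$ (Theorem \ref{bv}).
\end{itemize}
In all these results only $f$ has to be of bounded variation. The method also gives the structure of the initial momentum for \eqref{energy} with no regularity of the target (Theorem \ref{momentum}).

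Section 2 fixes the framework and Section 3 states the derivation lemma. Section 4 applies it to the matching problem. The proof of the lemma is given after the conclusion, in Section 6, and the example is built in the appendix.

\section{Framework and notations}

\subsection{Discontinuous images}
Let $n\ge1$. We write $\mu$ for the Lebesgue measure on $\R^n$, $\Hs$ for the Hausdorff measure $\Hs^{n-1}$, and $a_\pm=\max(\pm a,0)$. Rectifiable means Borel and countably $\Hs$-rectifiable. Approximate limits are taken in $L^1$ mean, on balls or half-balls.

For a function $u$, we denote by $\tilde u$ its approximate limit and by $J_u$ its jump set, with normal $\nu_u$. The one-sided limits are $u^\pm$, with $u^+$ on the side to which the normal points. We put $u^\pm=\tilde u$ where $\tilde u$ exists, and
\[
[u]=u^+-u^-,\qquad u^*=\tfrac12(u^++u^-).
\]
We use the following facts on $u\in BV_{loc}$, from \cite[Chapter 3]{AFP}. The set $J_u$ is rectifiable, $\tilde u$ exists $\Hs$-a.e.\ outside $J_u$, and $|Du|$ vanishes on $\Hs$-null sets. On any oriented rectifiable set $(\Sigma,\nu)$, the limits $u^\pm$ exist $\Hs$-a.e.\ and $Du\llcorner\Sigma=[u]\otimes\nu\,\Hs\llcorner\Sigma$.

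\begin{defi}
Let $f\in BV\cap L^\infty(\R^n,\R^m)$. A function $g\in L^\infty(\R^n,\R^l)$ is \emph{adapted} to $f$ if $\tilde g$ exists $|Df|$-a.e.\ outside $J_f$, and the limits $g^\pm$ relative to $\nu_f$ exist $\Hs$-a.e.\ on $J_f$.
\end{defi}

Bounded $BV_{loc}$ functions and bounded continuous functions are adapted to every $f$. Unless stated otherwise, $f$ is as above, $g$ is adapted to $f$, and $H:\R^m\times\R^l\to\R$ is continuous, with a continuous gradient $\nabla_1H$ in its first variable. On $J_f$ we set
\[
A^+=H(f^-,g^+)-H(f^+,g^+),\qquad A^-=H(f^+,g^-)-H(f^-,g^-).
\]
These are the changes of the penalty when the edge of $f$ moves along $\nu_f$ and against $\nu_f$. They satisfy $|A^\pm|\le C|[f]|$.

For a Borel field $Y\in L^1(|Df|)$, let $Y\cdot Df=\sum_jY_jD_jf$ and define the measure
\begin{equation}\label{Gamma}
\Gamma(Y)=-\nabla_1H(\tilde f,\tilde g)\cdot(Y\cdot Df)\llcorner J_f^c
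+\big(A^+(Y\cdot\nu_f)_++A^-(Y\cdot\nu_f)_-\big)\Hs\llcorner J_f .
\end{equation}
For Lipschitz $Y$, its total mass is the derivative found in \cite{V,VS}. Note that
\begin{equation}\label{GammaLip}
|\Gamma(Y)-\Gamma(Y')|\le C\,|(Y-Y')\cdot Df| .
\end{equation}

For an arbitrary real $g\in L^\infty$, let $g^\vee(z)$ be the infimum of the numbers $c$ such that $\{g>c\}$ has density $0$ at $z$, and let $g^\wedge=-(-g)^\vee$. We put $g^*=\frac12(g^\vee+g^\wedge)$, which extends the previous notation, and $g^\circ=\frac12(g^\vee-g^\wedge)$.

\subsection{Rough deformations}
A Borel map $\psi:\Omega\subset\R^n\to\R^n$ has \emph{compression at most $\Lambda$} if $\psi_\#(\mu\llcorner\Omega)\le\Lambda\mu$. We use flows in the sense of DiPerna and Lions.

\begin{defi}\label{defflow}
A \emph{flow} of a locally integrable Borel field $X$ is a Borel map $\phi:\R\times\R^n\to\R^n$ such that:
\begin{enumerate}
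\item for a.e.\ $x$, we have $\phi_t(x)=x+\int_0^tX(\phi_s(x))\,ds$ for all $t$;
\item for all $s,t$, we have $\phi_{t+s}=\phi_t\circ\phi_s$ a.e.;
\item for some $L\ge0$, each $\phi_t$ has compression at most $e^{L|t|}$.
\end{enumerate}
\end{defi}

A field may have several flows. If it has one, then $\|\dv X\|_\infty\le L$ (Lemma \ref{weak}). For bounded $u$ we can then define, componentwise, the pairing of Anzellotti \cite{Anz}:
\[
\langle (X,Du),\zeta\rangle=-\int u\,(X\cdot\nabla\zeta+\zeta\dv X)\,d\mu,\qquad\zeta\in C_c^\infty .
\]
If $X$ is bounded and $u\in BV$, it is a measure and $|(X,Du)|\le\|X\|_\infty|Du|$. If $X$ is also continuous, it equals $X\cdot Du$.

Let $X$ be bounded. For a bounded $C^1$ open set $E$ with inner normal $\nu_E$, write $(X,D\one_E)=a_E\,\Hs\llcorner\partial E$. An oriented rectifiable set $(\Sigma,\nu)$ is covered, up to a null set, by countably many such boundaries. The \emph{normal trace} of $X$ on $\Sigma$ is the function $a$ equal to $a_E\,\nu_E\cdot\nu$ on $\Sigma\cap\partial E$, see \cite{ACM}. The consistency of this definition is recovered in Section \ref{proofmain}.

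Finally we consider the uniqueness property:
\begin{itemize}
\item[(U)] for every $T>0$, the only distributional solution $\rho\in L^\infty((0,T)\times\R^n)$ of $\partial_t\rho+\dv(\rho X)=0$ with initial datum $0$ is $\rho=0$.
\end{itemize}
We will use the theorem of DiPerna, Lions and Ambrosio \cite{DL,Amb,AC}: \emph{a field $X\in BV_{loc}\cap(L^1+L^\infty)$ with bounded divergence has a flow and satisfies} (U). Uniqueness is often stated for integrable solutions. For a bounded solution $\rho$, the renormalization theorem of \cite{Amb} shows that $|\rho|$ is again a solution. Testing with $\exp(-\eps\sqrt{1+|x|^2})$, using Gronwall's lemma and letting $\eps\to0$ then gives $\rho=0$.

\section{Derivation lemma}
Given a flow $\phi$, we want to differentiate
\[
F_t=\int_{\R^n}\big(H(f\circ\phi_{-t},g)-H(f,g)\big)\,d\mu .
\]

\begin{theo}\label{main}
Let $X$ be a bounded Borel vector field and $\phi$ any flow of $X$. Every rectifiable set $\Sigma$ carries a function $\kappa\ge0$, depending only on $\phi$ and $\Sigma$, with the following property. For all $f,g,H$ as in Section 2, $F_t$ has a right derivative at $0$, and
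\begin{equation}\label{formula}
\partial_{t|t=0^+}F_t=-\int_{J_f^c}\nabla_1H(\tilde f,\tilde g)\cdot d(X,Df)
+\int_{J_f}(A^+a_++A^-a_-)\,d\Hs+\int_{J_f}(A^++A^-)\,\kappa\,d\Hs ,
\end{equation}
where $a$ is the normal trace of $X$ on $(J_f,\nu_f)$. On any oriented rectifiable set $(\Sigma,\nu)$ we have $|a|+2\kappa\le\|X\|_\infty$, and:
\begin{enumerate}
\item[(i)] $\kappa(z)=0$ at $\Hs$-a.e.\ $z\in\Sigma$ where $X\cdot\nu(z)$ has an approximate limit on at least one side, and $a(z)$ is then this limit;
\item[(ii)] $\kappa=0$ $\Hs$-a.e.\ on $\Sigma$ if $X$ satisfies {\rm(U)}.
\end{enumerate}
\end{theo}

Since $A^++A^-=0$ where $g^+=g^-$, the defect $\kappa$ is seen only on common edges. Case (i) covers every flow of a bounded continuous field. Case (ii) requires neither derivatives nor traces. It applies for instance to the planar fields with the weak Sard property of \cite{ABC}. The choice $H(\xi,\xi')=\xi\xi'$ gives the derivative of \eqref{basic}.

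\begin{corr}
For real $f$ and $g$, and any flow of a bounded field,
\[
\partial_{t|t=0^+}\int f\circ\phi_{-t}\;g\,d\mu=-\int g^*\,d(X,Df)-\int_{J_f}[f][g]\Big(\frac{|a|}2+\kappa\Big)d\Hs .
\]
\end{corr}

Indeed $A^\pm=\mp[f]g^\pm$, and $(X,Df)=[f]a\,\Hs$ on $J_f$ (see Step 4 in Section \ref{proofmain}). The next statement shows that the derivative cannot in general be expressed in terms of $X$, $f$ and $g$ alone.

\begin{prop}\label{example}
There is a bounded divergence-free field on $\R^3$ with two measure preserving flows $\phi$ and $\phi'$ such that, for $f=g=\one_{(0,1)^3}$ and $0<t<1$,
\[
\int f\circ\phi_{-t}\;g\,d\mu=1-t,\qquad\int f\circ\phi'_{-t}\;g\,d\mu=1-\frac t2 .
\]
On the plane $\{x_3=0\}$ we have $a=0$, with $\kappa=\frac12$ for $\phi$ and $\kappa=0$ for $\phi'$.
\end{prop}

\begin{rem}
The bound $e^{L|t|}$ in Definition \ref{defflow} cannot be replaced by a constant. On $\R$, the field $X=(2+\sin\log|x|)^{-1}$ generates a uniformly bi-Lipschitz group. For $f=g=\one_{(0,1)}$ and small $t>0$, the integral \eqref{basic} equals $1-x$, where $t=x\,(2+\frac12\sin\log x-\frac12\cos\log x)$. It has no right derivative at $0$.
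\end{rem}

For Sobolev and $BV$ fields, boundedness can be dropped.

\begin{theo}\label{bv}
Let $X\in BV_{loc}\cap(L^1+L^\infty)$ have bounded divergence, and let $\phi$ be its flow. If $\int(|X^+|+|X^-|)\,d|Df|<\infty$, then $\partial_{t|t=0^+}F_t=\Gamma(X^*)(\R^n)$.
\end{theo}

By the trace theorem, the integrability condition always holds for the piecewise Lipschitz images of \cite{V}.

The version used in the next section needs no group law and no condition on the divergence. In particular it covers time-dependent fields that are bounded, continuous and uniformly Lipschitz in space. Its second part assumes nothing on $g$ beyond boundedness.

\begin{prop}\label{tangent}
Let $\psi_t:\R^n\to\R^n$, $t>0$, have compression at most $\Lambda$ and satisfy $|\psi_t-\Id|\le Kt$. Suppose that $(\Id-\psi_t)/t$ converges locally uniformly to a continuous field $Y$ as $t\to0$.
\begin{enumerate}
\item[(a)] If $g$ is adapted to $f$, then $\frac1t\int\big(H(f\circ\psi_t,g)-H(f,g)\big)d\mu\to\Gamma(Y)(\R^n)$.
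\item[(b)] If $f$ is real and $g\in L^\infty(\R^n,\R)$ is arbitrary, then
\[
\limsup_{t\to0}\Big|\int g\,\frac{f\circ\psi_t-f}t\,d\mu+\int g^*\,Y\cdot dDf\Big|\le\int g^\circ\,d|Y\cdot Df| .
\]
\end{enumerate}
\end{prop}

\section{Minimizing the energy functional}
Let $M\subset\R^n$ be a bounded $C^1$ open set. Let $V$ and $S$ be Hilbert spaces continuously embedded in $C_0^1(M,\R^n)$ and $C_0^1(\R)$, where $C^1_0$ is the closure of $C_c^1$ in the $C^1$ norm. Let $k_V$ be the reproducing kernel of $V$. A pair $(v,s)\in L^2([0,1],V\times S)$ generates $C^1$ diffeomorphisms $\phi_{0,t}$ and $\eta_{0,t}$. We put $I_1=\eta_{0,1}\circ I_0\circ\phi_{0,1}^{-1}$ and, as in \cite{V},
\[
\mathcal J(v,s)=\frac\lambda2\int_0^1\|v_t\|_V^2\,dt+\frac\beta2\int_0^1\|s_t\|_S^2\,dt+\int_M|I_1-I_{targ}|^2\,d\mu ,\qquad\lambda,\beta>0.
\]
The existence of minimizers and the equation for $s$ are obtained in \cite{V} by arguments that do not differentiate the images. We therefore consider only the equation for $v$.

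\begin{theo}\label{momentum}
Let $I_0\in BV\cap L^\infty(M)$ and $I_{targ}\in L^\infty(M)$, and let $(v,s)$ be a local minimizer of $\mathcal J$. There is a Borel function $\hat I$ with $I_{targ}^\wedge\le\hat I\le I_{targ}^\vee$ such that, for a.e.\ $t$,
\begin{equation}\label{geod}
\lambda v_t=\int_Mk_V(\cdot,\phi_{0,t}(x))\,[d\phi_{0,t}(x)]^{-T}\,p(x)\,dDI_0(x),
\end{equation}
where $p$ is the bounded scalar function
\[
p=2\,\Jac(\phi_{0,1})\;(I_1^*-\hat I)\circ\phi_{0,1}\int_0^1\eta_{0,1}'\big(I_0^-+\tau[I_0]\big)\,d\tau .
\]
If in addition $I_{targ}\in BV(M)$ and $V$ is dense in $C_0(M,\R^n)$, then $[I_1][I_{targ}]\ge0$ $\Hs$-a.e.\ on $J_{I_1}\cap M$.
\end{theo}

The last assertion says that a minimizer never superposes edges of opposite contrast on a set of positive area.

\begin{proof}
Let $f=I_1$ and $g=I_{targ}$, extended by $0$. Fix $w\in L^2([0,1],V)$, and let $\phi^\eps$ be the flow of $v+\eps w$ at time $1$. The classical variation formula (see \cite{You} or the appendix of \cite{V}) reads
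\[
\phi^\eps=\phi_{0,1}+\eps\,Y_w\circ\phi_{0,1}+o(\eps),\qquad
Y_w\circ\phi_{0,1}=d\phi_{0,1}\int_0^1[d\phi_{0,t}]^{-1}\,w_t\circ\phi_{0,t}\,dt .
\]
The remainder is uniform in $x$, by Gronwall's lemma, the uniform continuity of each $dv_t$ and dominated convergence in $t$. The field $Y_w$ is continuous and vanishes outside $M$. The maps $\psi_\eps=\phi_{0,1}\circ(\phi^\eps)^{-1}$ are uniformly bi-Lipschitz for small $\eps$, and $(\Id-\psi_\eps)/\eps\to Y_w$ uniformly. The perturbed image is $f\circ\psi_\eps$.

Consider the linear form
\[
\ell(w)=\lambda\int_0^1\langle v_t,w_t\rangle_V\,dt-2\int(f^*-g^*)\,Y_w\cdot dDf .
\]
Expand the square in $\mathcal J$. Apply Proposition \ref{tangent}(a) to $\int f^2\circ\psi_\eps$, whose derivative is $-2\int f^*Y_w\cdot dDf$, and Proposition \ref{tangent}(b) to the cross term. Minimality gives $0\le\ell(w)+2\int g^\circ\,d|Y_w\cdot Df|$. Using also $-w$, we get
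\[
|\ell(w)|\le2\int g^\circ\,d|Y_w\cdot Df| .
\]
We now use the Hahn--Banach theorem in $L^1(|Df|)$, in the role played in \cite{V} by the convexity lemma of \cite{GTY}. It gives a Borel function $\vartheta$ with $|\vartheta|\le1$ such that $\ell(w)=-2\int\vartheta g^\circ\,Y_w\cdot dDf$ for all $w$. With $\hat I=g^*+\vartheta g^\circ$, this is
\[
\lambda\int_0^1\langle v_t,w_t\rangle_V\,dt=2\int_M(f^*-\hat I)\,Y_w\cdot dDf .
\]
In $M$, the measure $Df$ is the image under $\phi_{0,1}$ of $\Jac(\phi_{0,1})[d\phi_{0,1}]^{-T}D(\eta_{0,1}\circ I_0)$. By the chain rule, $D(\eta_{0,1}\circ I_0)=\big(\int_0^1\eta_{0,1}'(I_0^-+\tau[I_0])\,d\tau\big)DI_0$. Inserting the expression of $Y_w$ and the kernel yields \eqref{geod}.

If $I_{targ}\in BV(M)$, Proposition \ref{tangent}(a) applies to $H(\xi,\xi')=(\xi-\xi')^2$, for which $A^\pm=\mp2[f](f^*-g^*)+[f][g]$. Minimality now gives
\[
\ell(w)+\int_{J_f}[f][g]\,|Y_w\cdot\nu_f|\,d\Hs\ge0 .
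\]
Adding the inequalities for $w$ and $-w$ shows that $\int_{J_f}[f][g]\,|Y\cdot\nu_f|\,d\Hs\ge0$ for $Y=Y_w$. If $w_t=\delta^{-1}\one_{[1-\delta,1]}(t)\,Y$ with $Y\in V$, then $Y_w\to Y$ uniformly as $\delta\to0$. The inequality thus extends to $Y\in V$, then to $C_0(M,\R^n)$, then to $L^1(|Df|\llcorner M)$. We conclude by taking $Y=\nu_f$ on the part of $J_f\cap M$ where $[f][g]<0$, and $Y=0$ elsewhere.
\end{proof}

\section{Conclusion}
For bounded fields, the existence of the derivative comes from the group law and the control of volumes. The regularity of the field serves only to exclude two-way crossings of the edges, and uniqueness for the continuity equation is enough for that. We have not treated rough fields that depend on time or whose divergence is a singular measure. Nor do we address the weak Hamiltonian formulation of \cite{V}.

\section{Proof of the lemma}
For a family of maps $\psi_t$ we write
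\[
\delta_tu=\frac{u\circ\psi_t-u}t,\qquad G_t=\frac{H(f\circ\psi_t,g)-H(f,g)}t,
\]
so that $|G_t|\le C|\delta_tf|$. When a flow is given, $\psi_t=\phi_{-t}$ and $0<t\le1$. Functions are identified with measures. A \emph{limit} of a family is a weak limit of measures along a sequence $t\to0$, and we extract subsequences without further notice.

\subsection{Localization at scale $t$}

\begin{lm}\label{two}
Let $u\in BV(\R^n,\R^m)$. Let $\psi,\psi':\Omega\to\R^n$ have compression at most $\Lambda$, with $|\psi-\psi'|\le r$ a.e. Then, for every Borel function $w$,
\[
\int_\Omega|w\circ\psi'|\,|u\circ\psi-u\circ\psi'|\,d\mu\le C_{n,m}\Lambda\int\|w\|_{L^n(B(z,3r))}\,d|Du|(z).
\]
\end{lm}

\begin{proof}
Let $n'=n/(n-1)\in(1,\infty]$ and $\Omega_y=\{x\in\Omega:\psi'(x)\in B(y,r)\}$. Both maps send $\Omega_y$ into $B(y,2r)$. Subtracting from $u$ its mean on that ball, the Sobolev--Poincar\'e inequality gives
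\[
\|u\circ\psi-u\circ\psi'\|_{L^{n'}(\Omega_y)}\le C\Lambda^{1/n'}|Du|(B(y,2r)).
\]
Also $\|w\circ\psi'\|_{L^n(\Omega_y)}\le\Lambda^{1/n}\|w\|_{L^n(B(y,r))}$. By H\"older's inequality,
\[
\int_{\Omega_y}|w\circ\psi'|\,|u\circ\psi-u\circ\psi'|\,d\mu\le C\Lambda\int_{B(y,2r)}\|w\|_{L^n(B(z,3r))}\,d|Du|(z).
\]
Integrate in $y\in\R^n$ and divide by $\mu(B(0,r))$.
\end{proof}

We say that a uniformly bounded family of functions $w_t$ \emph{vanishes at $z$} if $\int_{B(z,Rt)}|w_t|\,d\mu=o(t^n)$ for every $R$.

\begin{lm}\label{loc}
Let $\psi_t:\R^n\to\R^n$ have compression at most $\Lambda$, with $|\psi_t-\Id|\le Kt$, and let $u\in BV(\R^n,\R^m)$. Then $|\delta_tu|$ is bounded in $L^1$ and tight, and its limits are at most $C|Du|$, where $C=C(n,m,\Lambda,K)$.

Let moreover $w_t$ be uniformly bounded, and let $\omega\ge0$ be a Borel function on a Borel set $N$. If $(|w_t|-\omega(z))_+$ vanishes at $z$ for $|Du|$-a.e.\ $z\in N$, then every limit of $|w_t||\delta_tu|$ is at most $C\omega|Du|$ on $N$.
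\end{lm}

\begin{proof}
Use Lemma \ref{two} with $\psi'=\Id$ and $r=Kt$. The choices $w=1$ and $w=\one_{\{|x|>R\}}$ give boundedness and tightness. Next take $w=\zeta w_t$ with $0\le\zeta\in C_c$. By Fatou's lemma, a limit of $|w_t||\delta_tu|$ is at most $C\bar\omega|Du|$, where $\bar\omega(z)=\limsup t^{-1}\|w_t\|_{L^n(B(z,3Kt))}$ along the sequence. By hypothesis $\bar\omega\le C\omega$ a.e.\ on $N$. The case $w_t=1$ gives the bound on the limits of $|\delta_tu|$.
\end{proof}

Two elementary observations go with this lemma. First, if $w_t$ vanishes at $z$, so does $w_t\circ\psi_t$. Second, let $\gamma$ and $\sigma$ be finite measures and $\pi$ a finite positive measure with $\sigma\ll\pi$. Then
\begin{equation}\label{freeze}
|\gamma-c\cdot\sigma|\le C|h-c|\,\pi\ \text{ on $N$ for all rational $c$}\quad\Longrightarrow\quad\gamma=h\cdot\sigma\ \text{ on }N .
\end{equation}
To see this, compare the densities with respect to $\pi$ at a point $z$ and let $c\to h(z)$.

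\subsection{Difference quotients along a flow}

\begin{lm}\label{weak}
Let $\phi$ be a flow of $X\in L^1_{loc}$. Then $T_th=h\circ\phi_t$ is a strongly continuous group on $L^1$, with $\|T_t\|\le e^{L|t|}$. Its generator $\A$ satisfies $\A\zeta=X\cdot\nabla\zeta$ for $\zeta\in C_c^\infty$. Moreover $\|\dv X\|_\infty\le L$, and $\delta_tu\to-(X,Du)$ in distributions for every bounded $u$.
\end{lm}

\begin{proof}
For $\zeta\in C_c^\infty$ we have $T_t\zeta-\zeta=\int_0^tT_s(X\cdot\nabla\zeta)\,ds$. This gives strong continuity, by density, and then the value of $\A\zeta$.

Write $(\phi_{-t})_\#\mu=j_t\mu$ for $t>0$. The compression bounds for $\phi_{-t}$ and for its inverse $\phi_t$ give $e^{-Lt}\le j_t\le e^{Lt}$. Since
\[
\int\zeta\,\frac{j_t-1}t\,d\mu=\int\frac{T_{-t}\zeta-\zeta}t\,d\mu\to-\int X\cdot\nabla\zeta\,d\mu,
\]
the functions $(j_t-1)/t$ converge weakly$^*$ in $L^\infty$ to $\dv X$, and $\|\dv X\|_\infty\le L$. Finally,
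\[
\int\zeta\,\delta_tu\,d\mu=\int u\,j_t\,\frac{T_t\zeta-\zeta}t\,d\mu+\int u\zeta\,\frac{j_t-1}t\,d\mu\to\int u\,(X\cdot\nabla\zeta+\zeta\dv X)\,d\mu.\qedhere
\]
\end{proof}

Under (U), no mass is lost by cancellation in this convergence. The proof starts from a known link between uniqueness and approximation by smooth functions; see \cite{BC} and the account of Panov's work in \cite{GK}.

\begin{lm}\label{strict}
Suppose in addition that $X$ satisfies {\rm(U)}. Let $u\in L^1\cap L^\infty$ be real, and suppose that $(X,Du)$ is a finite measure. Then $|\delta_tu|\rightharpoonup|(X,Du)|$, with convergence of the total masses.
\end{lm}

\begin{proof}
Fix $\lambda>L$, and let $b\in L^\infty$ annihilate $(\lambda-\A)C_c^\infty$, that is, $\lambda b+\dv(bX)=0$. Then $e^{\lambda t}b$ solves the continuity equation with datum $b$. So does $(\phi_t)_\#(b\mu)$, whose density is bounded by $e^{Lt}\|b\|_\infty$. By (U) they coincide, which forces $b=0$. Hence $(\lambda-\A)C_c^\infty$ is dense in $L^1$. As $\lambda-\A$ has a bounded inverse, $C_c^\infty$ is dense in $D(\A)$ for the graph norm.

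We deduce that, for $w\in D(\A)$,
\begin{gather}
\int(\A w+w\dv X)\,d\mu=0,\label{core1}\\
\Big|\int u\,(\A w+w\dv X)\,d\mu\Big|\le|(X,Du)|(\R^n)\quad\text{if }|w|\le1.\label{core2}
\end{gather}
The first is immediate. For the second, let $\zeta_k\in C_c^\infty$ tend to $w$ in the graph norm and a.e. Let $\beta$ be a smooth function with $\beta(\tau)=\tau$ on $[-1,1]$, $|\beta|\le1+\eps$ and $|\beta'|\le1$. Then $\beta(\zeta_k)\to w$ and $\A\beta(\zeta_k)=\beta'(\zeta_k)\A\zeta_k\to\A w$ in $L^1$. Test $(X,Du)$ with $\beta(\zeta_k)$, and let $k\to\infty$ and $\eps\to0$.

Now let $h\in L^1$ with $|h|\le1$, and put
\[
w=\frac1t\int_0^tT_sh\,ds,\qquad w'=\frac1t\int_0^tT_s(h\,T_{-t}u)\,ds .
\]
Then $|w|\le1$, $\A w=(T_th-h)/t$ and $\A w'=(u\,T_th-h\,T_{-t}u)/t$. Subtracting \eqref{core1} for $w'$, we obtain
\[
\int u\,(\A w+w\dv X)\,d\mu=\int h\,\delta_tu\,d\mu+\frac1t\int_0^t\!\!\int T_sh\,(u-T_{s-t}u)\dv X\,d\mu\,ds .
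\]
Taking the supremum over $h$ and using \eqref{core2},
\[
\|\delta_tu\|_{L^1}\le|(X,Du)|(\R^n)+L\sup_{0\le s\le t}\|u-T_{-s}u\|_{L^1}.
\]
The last term tends to $0$. On the other hand, every limit of $|\delta_tu|$ is at least $|(X,Du)|$ by Lemma \ref{weak}. The conclusion follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
Let $K>0$ bound $|X|$. Then $|\psi_t-\Id|\le Kt$ a.e., and Lemma \ref{loc} applies with $\Lambda=e^L$. The family $G_t$ is bounded in $L^1$ and tight. It suffices to show that every limit $\gamma$ of $G_t$ is the measure whose total mass is written in \eqref{formula}. This will also show that $G_t$ converges weakly to that measure.

\medskip\noindent\emph{Step 1: outside $J_f$.} We have $G_t=h_t\cdot\delta_tf$, with the bounded functions
\[
h_t=\int_0^1\nabla_1H\big((1-\tau)f+\tau f\circ\psi_t,\,g\big)\,d\tau .
\]
Put $h=\nabla_1H(\tilde f,\tilde g)$. For $|Df|$-a.e.\ $z\notin J_f$, the functions $f-\tilde f(z)$, $f\circ\psi_t-\tilde f(z)$ and $g-\tilde g(z)$ vanish at $z$. Hence so does $h_t-h(z)$. For $c\in\Q^m$, Lemma \ref{loc} with $w_t=|h_t-c|$ and Lemma \ref{weak} give
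\[
|\gamma+c\cdot(X,Df)|\le C|h-c|\,|Df|\quad\text{on }J_f^c .
\]
By \eqref{freeze}, $\gamma=-h\cdot(X,Df)$ on $J_f^c$.

\medskip\noindent\emph{Step 2: crossing rates.} Let $E$ be a bounded $C^1$ open set and $\chi=\one_E$. We show by subadditivity that $|\delta_t\chi|$ converges. Let $0\le\zeta\in C_c^\infty$ and $W(t)=\int\zeta\,|\chi\circ\psi_t-\chi|\,d\mu$. For $0<s<t$, write $t=ks+s'$ with $k$ an integer and $0\le s'<s$. By the group law,
\[
|\chi\circ\psi_t-\chi|\le\sum_{j<k}|\chi\circ\psi_s-\chi|\circ\psi_{js}+|\chi\circ\psi_{s'}-\chi|\circ\psi_{ks}\quad\text{a.e.}
\]
We have $\zeta\le\zeta\circ\psi_{js}+Ct$, and $\|\chi\circ\psi_\tau-\chi\|_{L^1}\le C\tau$ by Lemma \ref{loc}. Therefore
\[
W(t)\le e^{Lt}\Big(\frac ts\big(W(s)+Cts\big)+Cs\Big).
\]
Thus $W(t)/t\le e^{Lt}\big(\liminf_{s\to0}W(s)/s+Ct\big)$, and $W(t)/t$ converges as $t\to0$. By Lemma \ref{loc},
\[
|\delta_t\chi|\rightharpoonup\theta_E\,\Hs\llcorner\partial E
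\]
for a bounded function $\theta_E$. Since $\delta_t\chi\rightharpoonup-a_E\,\Hs\llcorner\partial E$, we have $\theta_E\ge|a_E|$. Put $\kappa_E=\frac12(\theta_E-|a_E|)$. The sets $E_t^+=E\setminus\psi_t^{-1}(E)$ and $E_t^-=\psi_t^{-1}(E)\setminus E$ then satisfy
\begin{equation}\label{rates}
\tfrac1t\one_{E_t^\pm}=\tfrac12\big(|\delta_t\chi|\mp\delta_t\chi\big)\rightharpoonup\alpha^\pm\,\Hs\llcorner\partial E,\qquad\alpha^\pm=(a_E)_\pm+\kappa_E .
\end{equation}

\medskip\noindent\emph{Step 3: on $J_f$.} Let $N=J_f\cap\partial E$. We have $\nu_f=\pm\nu_E$ a.e.\ on $N$, and we orient $N$ by $\nu_E$. This is harmless, since reversing the orientation exchanges $A^+$ with $A^-$ and $a_+$ with $a_-$. We claim that
\begin{equation}\label{jump}
\gamma=(A^+\alpha^++A^-\alpha^-)\,\Hs\quad\text{on }N .
\end{equation}
Write $\gamma=\gamma^++\gamma^-+\gamma^0$, where the three terms are limits of the restrictions of $G_t$ to $E_t^+$, to $E_t^-$ and to the rest of $\R^n$.

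On the rest, $\delta_t\chi=0$, so $|G_t|\le C|\delta_t(f-c\chi)|$ for every $c\in\Q^m$. By Lemma \ref{loc}, $|\gamma^0|\le C|D(f-c\chi)|$. On $\partial E$ the right-hand side is $C|[f]-c|\,\Hs$. So $\gamma^0=0$ on $\partial E$, by \eqref{freeze} with $\sigma=0$.

For $c\in\Q$ we have
\[
G_t\one_{E_t^+}-\frac ct\one_{E_t^+}=w_t\,|\delta_t\chi|,\qquad w_t=(tG_t-c)\one_{E_t^+},
\]
and $w_t$ is uniformly bounded. For $\Hs$-a.e.\ $z\in N$, the function $f-f^+(z)\chi-f^-(z)(1-\chi)$ vanishes at $z$. So do its composition with $\psi_t$ and the analogous function built from $g$. On $E_t^+$ we have $\chi=1$ and $\chi\circ\psi_t=0$. By continuity of $H$, the family $(tG_t-A^+(z))\one_{E_t^+}$ therefore vanishes at $z$. Lemma \ref{loc} with $u=\chi$, together with \eqref{rates}, gives
\[
|\gamma^+-c\,\alpha^+\Hs|\le C|A^+-c|\,\Hs\quad\text{on }N .
\]
Hence $\gamma^+=A^+\alpha^+\Hs$ on $N$. The same argument on $E_t^-$ gives $\gamma^-=A^-\alpha^-\Hs$ on $N$, and \eqref{jump} follows.

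\medskip\noindent\emph{Step 4: independence of $E$.} Take $f$ real and $H(\xi,\xi')=\xi$ in \eqref{jump}. This gives $(X,Df)=[f]a_E\,\Hs$ on $N$. In particular $a_{E'}=a_E\,\nu_E\cdot\nu_{E'}$ a.e.\ on $\partial E\cap\partial E'$, for any other bounded $C^1$ open set $E'$.

Next take $f=g=\one_{E'}$ and $H(\xi,\xi')=(\xi-\xi')^2$. Then $G_t=|\delta_t\one_{E'}|$ and $A^\pm=1$, so $\theta_{E'}=\theta_E$ a.e.\ on $\partial E\cap\partial E'$. We can thus define $\kappa$ on any rectifiable set $\Sigma$ by $\kappa=\kappa_E$ a.e.\ on $\Sigma\cap\partial E$.

Now cover $J_f$ by countably many boundaries, up to an $\Hs$-null set. This null set is not charged by $\gamma$, since $|\gamma|\le C|Df|$. Steps 1 and 3 then prove \eqref{formula}.

\medskip\noindent\emph{Step 5: the defect.} It suffices to consider $\Sigma=\partial E$ and $\nu=\nu_E$. Under (U), Lemma \ref{strict} with $u=\chi$ gives $\theta_E=|a_E|$. This proves (ii).

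In general, let $\varrho\in C_c^\infty$ be a probability density, not necessarily even, and $u_\eps=\chi*\varrho_\eps$. Then $\nabla u_\eps(x)=\int_{\partial E}\varrho_\eps(x-z)\nu(z)\,d\Hs(z)$. For $z\in\partial E$ put
\[
p_\eps(z)=\int X(x)\cdot\nu(z)\,\varrho_\eps(x-z)\,dx,\qquad q_\eps(z)=\int|X(x)\cdot\nu(z)|\,\varrho_\eps(x-z)\,dx .
\]
For $0\le\zeta\in C_c^\infty$, differentiating $u_\eps$ along trajectories gives
\[
\int\zeta\,|\delta_tu_\eps|\,d\mu\le e^{Lt}\int(\zeta+Ct)\,|X\cdot\nabla u_\eps|\,d\mu\le e^{Lt}\int_{\partial E}\big(\zeta+C(t+\eps)\big)\,q_\eps\,d\Hs .
\]
Let $\eps\to0$ along a sequence, and then $t\to0$. We get $\theta_E\le\limsup q_\eps$ a.e. In particular $|a|+2\kappa=\theta_E\le\|X\|_\infty$. Moreover
\[
\int_{\partial E}\zeta\,p_\eps\,d\Hs=\int\zeta\,X\cdot\nabla u_\eps\,d\mu+O(\eps)\to\langle(X,D\chi),\zeta\rangle,
\]
so $p_\eps\to a$ weakly$^*$ in $L^\infty(\partial E)$.

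Consider the points $z$ where $X\cdot\nu(z)$ has a one-sided approximate limit $b(z)$, on a half-space that contains $z+\operatorname{supp}\varrho$. At such points $p_\eps\to b$ and $q_\eps\to|b|$. Hence $a=b$ and $\theta_E\le|a|$ at almost all of them. Countably many kernels $\varrho$ suffice to reach every point considered in (i), which is therefore proved. The identity $a=b$ is a form of \cite[Theorem 1.4]{CDIN}. \qed

\subsection{Proof of Proposition \ref{tangent}}
Given $\eps>0$, choose $R$ with $|Df|(\{|z|\ge R-1\})<\eps$. Choose $Y'\in C_c^\infty$ with $|Y'|\le K$ and $|Y-Y'|<\eps$ on $B(0,R)$, and let $\psi'_t$ be the flow of $-Y'$. For small $t$, we have $|\psi_t-\psi_t'|\le2\eps t$ on $B(0,R)$ and $|\psi_t-\psi'_t|\le2Kt$ everywhere. Apply Lemma \ref{two} on $B(0,R)$ with $w=1$, and on its complement with $w=\one_{\{|x|\ge R-1/2\}}$. For small $t$ this gives
\[
\|f\circ\psi_t-f\circ\psi_t'\|_{L^1}\le C\eps t,
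\]
with $C$ independent of $\eps$. Also $|(Y-Y')\cdot Df|(\R^n)\le C\eps$. In view of \eqref{GammaLip}, we may therefore assume that $Y\in C_c^\infty$ and that $\psi_t$ is the flow of $-Y$. Then (a) is Theorem \ref{main}, with $a=Y\cdot\nu_f$ and $\kappa=0$.

For (b), Lemmas \ref{weak} and \ref{strict} give $(\delta_tf)_\pm\rightharpoonup(Y\cdot Df)_\mp$. So a limit of $g\,(\delta_tf)_\pm$ has the form $b_\pm(Y\cdot Df)_\mp$, with $b_\pm$ bounded. For $c\in\Q$, the function $(g-c)_+$ vanishes at every point of $\{g^\vee<c\}$. By Lemma \ref{loc}, $b_\pm\le c$ on this set, almost everywhere for $(Y\cdot Df)_\mp$. Hence $b_\pm\le g^\vee$, and in the same way $b_\pm\ge g^\wedge$. Thus $|b_\pm-g^*|\le g^\circ$, and (b) follows by tightness. \qed

\subsection{Proof of Theorem \ref{bv}}
We compare the flow locally with a translation. Lemma \ref{strict} will show that the trajectories which escape this comparison carry almost no mass.

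\medskip\noindent\emph{Step 1: the pairing.} Let $X_R$ be obtained by truncating each component of $X$ at level $R$. The product rule for bounded $BV$ functions \cite[Section 3.10]{AFP} gives, for each component $f^i$,
\[
\dv(f^iX_R)=(f^i)^*\dv X_R+X_R^*\cdot Df^i .
\]
As $R\to\infty$, $|D(X-X_R)|\to0$ on bounded sets by the coarea formula, and $X_R^*\to X^*$ in $L^1(|Df|)$ by dominated convergence. Hence $(X,Df^i)=X^*\cdot Df^i$, a finite measure. By Lemma \ref{strict},
\begin{equation}\label{mass}
|\delta_tf^i|\rightharpoonup|X^*\cdot Df^i|,
\end{equation}
with convergence of the masses. So $G_t$ is bounded in $L^1$ and tight as $t\to0$, and every limit $\gamma$ satisfies $\gamma\ll|Df|$. We must show that $\gamma=\Gamma(X^*)$.

\medskip\noindent\emph{Step 2: a covering.} Write $Df=P|Df|$, with $P(z)$ an $m\times n$ matrix. Since $\dv X\in L^\infty$, we have $[X]\cdot\nu_X=0$ a.e.\ on $J_X$. Also $Df=[f]\otimes\nu_X\,\Hs$ on $J_X$. Thus $P[X]=0$ $|Df|$-a.e.

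Fix $\eps>0$. For $c\in\Q^n$ and an invertible rational matrix $Q$, put
\[
\mathcal E=c+Q\,B(0,1),\qquad N=\{z:\ X^\pm(z)\in\mathcal E,\ |P(z)Q|<\eps\}.
\]
These countably many sets $N$ cover $|Df|$-almost all of $\R^n$. Indeed, the conditions are open in $(c,Q)$. With $d=[X](z)$, they hold for $c=X^*(z)$ and $Q=d\otimes d/|d|+\tau\Id$, when $\tau>0$ is small; the first term of $Q$ is omitted if $d=0$. It now suffices to prove that
\begin{equation}\label{goal}
|\gamma-\Gamma(X^*)|\le C\eps|Df|\quad\text{on }N,
\end{equation}
with $C$ independent of $\eps$, $c$ and $Q$.

\medskip\noindent\emph{Step 3: most trajectories have their mean velocity in $\mathcal E$.} Let $\Omega_t=\{x:(x-\psi_t(x))/t\in\mathcal E\}$. We show that $\one_{\Omega_t^c}$ vanishes at every $z\in N$.

Let $Z$ be the segment $[X^-(z),X^+(z)]$, and choose $\tau\in(0,1)$ such that the $\tau$-neighbourhood of $Z$ lies in $\mathcal E$. Given $R$, put $K=\max_{y\in Z}|y|$, $R'=R+K+2$ and
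\[
e_t(x)=\int_0^t\big(\dist(X,Z)\,\one_{B(z,R't)}\big)(\psi_s(x))\,ds .
\]
Then $\int e_t\,d\mu\le te^{Lt}\int_{B(z,R't)}\dist(X,Z)\,d\mu=o(t^{n+1})$. So $\mu(\{e_t\ge\tau t\})=o(t^n)$.

Let $x\in B(z,Rt)$ satisfy $e_t(x)<\tau t$. Up to time $t$, and as long as it stays in $B(z,R't)$, the trajectory $\psi_s(x)$ has length at most $(K+1)t$. Hence it does not leave this ball. By convexity of $Z$, its mean velocity satisfies $\dist((x-\psi_t(x))/t,Z)\le e_t(x)/t<\tau$. So $x\in\Omega_t$, as required.

\medskip\noindent\emph{Step 4: comparison.} Let $\delta_t^c$ and $G_t^c$ be the quotients associated with the translation $\psi^c_t(x)=x-tc$. Call a family of functions \emph{small} if every limit of its absolute value is at most $C\eps|Df|$ on $N$, with $C$ independent of $\eps,c,Q$.

Apply Lemma \ref{two} on $\Omega_t$ to $u=f\circ Q$ and the maps $Q^{-1}\psi_t$ and $Q^{-1}\psi_t^c$. We may take $r=t$ and $\Lambda=e^L|\det Q|$, and we choose $w=\zeta\circ Q$ with $\zeta\in C_c$. Since $|\det Q|\,Q_\#|Du|=|PQ|\,|Df|$, every limit of $|\delta_tf-\delta_t^cf|\one_{\Omega_t}$ is at most $C|PQ|\,|Df|$. This family is therefore small.

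By Step 3 and Lemma \ref{loc} for the translations, the limits of $|\delta_t^cf|\one_{\Omega_t^c}$ vanish on $N$.

The limits of $|\delta^c_tf^i|$ are at least $|c\cdot Df^i|$, and $|P(X^*-c)|\le\eps$ on $N$. With the two previous paragraphs, this shows that every limit of $|\delta_tf^i|\one_{\Omega_t}$ is at least $|X^*\cdot Df^i|-C\eps|Df|$ on $N$. Subtracting from \eqref{mass}, we find that $\delta_tf\,\one_{\Omega_t^c}$ is small.

Altogether $\delta_tf-\delta_t^cf$ is small, and so is $G_t-G_t^c$. By Section \ref{proofmain} for the constant field $c$, we have $G_t^c\rightharpoonup\Gamma(c)$. Hence $|\gamma-\Gamma(c)|\le C\eps|Df|$ on $N$. With \eqref{GammaLip}, this gives \eqref{goal}. \qed

\section{Appendix: a field with two derivatives}
We prove Proposition \ref{example}. Rearranging digits at finer and finer scales is the mechanism of Aizenman \cite{Aiz} and Depauw \cite{Dep}. Related fields appear in \cite{CDS}, for boundary value problems, and in \cite{KN}, with two measure preserving flows. We give a variant in which the derivative can be read off. Points of $\R^3$ are written $(y,z)\in\R^2\times\R$.

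\medskip\noindent\emph{Half-turns.} In an open square, slide each point along the boundary of the concentric square through it, by the fraction $s/2$ of the perimeter, with $0\le s\le1$. By the coarea formula these bijections preserve area. They join the identity to the central symmetry. After an affine change of variables, the same can be done in any rectangle, at a speed bounded by a constant times its diameter.

\medskip\noindent\emph{Erasing a digit.} Let $d_1,d_2,\dots$ be the binary digits of the fractional part of $y_1$. The set $\{d_k\ne d_{k+1}\}$ is a union of vertical strips of width $2^{-k}$. Cut them into squares along the lines $y_2\in2^{-k}\mathbb Z$. Give each square a half-turn, then give a half-turn to its left half and to its right half. The result exchanges the two halves by horizontal translations. So it exchanges $d_k$ and $d_{k+1}$ at all points with non-dyadic coordinates.

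For $k=1,2,\dots$, perform this move while $z$ decreases from $2^{1-k}$ to $2^{-k}$. We obtain area preserving bijections $R_z$ of $\R^2$, for $z>0$, with $R_z=\Id$ for $z\ge1$. They are jointly Borel and preserve $(0,1)^2$. The curves $z\mapsto R_z(y)$ are uniformly Lipschitz, so $R_0=\lim_{z\to0}R_z$ exists. For a.e.\ $y$, the map $R_0$ erases the digit $d_1$. Let $y'$ be obtained from $y$ by changing $d_1$, and let $\sigma(y)=(-1)^{d_1}$. Then
\[
R_0(y')=R_0(y),\qquad\sigma(y')=-\sigma(y)\qquad\text{for a.e. }y .
\]

\medskip\noindent\emph{The field.} The map $\Theta(y,z)=(R_{|z|}(y),z)$ restricts to a measure preserving Borel bijection of $\{z\ne0\}$. Define
\[
X(\Theta(y,z))=\sigma(y)\,\partial_z\Theta(y,z)
\]
where $z\neq0$ and the derivative exists, and $X=0$ elsewhere. This field is bounded and Borel.

\medskip\noindent\emph{The two flows.} The measure preserving group $\Phi_t(y,z)=(y,z+\sigma(y)t)$ commutes with the measure preserving involution $\iota(y,z)=(y',-z)$. Let $\Phi'_t(y,z)$ be $\Phi_t(y,z)$ if $z(z+\sigma(y)t)\ge0$, and $\iota\Phi_t(y,z)$ otherwise. Each half-space $\{\pm z>0\}$ is a fundamental domain of $\iota$, on which $\Phi'$ is the quotient of $\Phi$. So $\Phi'$ is also a measure preserving group, up to null sets. Put
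\[
\phi_t=\Theta\circ\Phi_t\circ\Theta^{-1},\qquad\phi'_t=\Theta\circ\Phi'_t\circ\Theta^{-1}.
\]
Almost all trajectories of both groups are Lipschitz; for $\phi'$ this uses $\Theta(y,0)=\Theta(y',0)$. By definition of $X$, their velocity is $X$ at almost every time. So $\phi$ and $\phi'$ are flows of $X$ with $L=0$, and $\dv X=0$ by Lemma \ref{weak}.

The cube $(0,1)^3$ is invariant under $\Theta$. In time $t<1$, the flow $\Phi$ removes from it a volume $t/2$ through the top and $t/2$ through the bottom. The flow $\Phi'$ removes only the first part. This gives the two integrals.

No trajectory of $\phi'$ crosses $\{z=0\}$. So $|a|+2\kappa=0$ on this plane for $\phi'$, and in particular $a=0$. For $\phi$, the volume crossing each square of the grid $\mathbb Z^2$ in time $t$ is $t$. This flux is uniformly distributed, because the binary shift $R_0$ preserves area. Hence $|a|+2\kappa=1$ for $\phi$. Since $a$ depends only on $X$, we get $\kappa=\frac12$. \qed

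\end{document}
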